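# Repelling Random Walks, One Ensemble at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that transient repelling random walks never increase the variance of graph random feature estimates of the regularised Laplacian kernel between distinct nodes. Reid, Berger, Choromanski and Weller established this for trees and two-dimensional grids, with equal weights, few walkers and a vanishing regulariser, by classifying pairs of walks and counting shortest paths. We freeze one of the two ensembles, so that the estimator becomes a sum over the walkers of the other, and apply the Cauchy–Schwarz inequality. The argument holds for every graph, every regulariser and every number of walkers. A short additional step covers walkers that repel at *all* timesteps, answering an open question of the same authors.

## 1 Introduction and related work

Quasi-Monte Carlo (QMC) methods make samples dependent so that their errors tend to cancel (Dick et al., 2013). If every sample keeps its marginal law, as with orthogonal random features (Yu et al., 2016), unbiasedness is automatic. Showing that the variance falls is usually the harder part.

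On graphs, Reid et al. (2024) introduced *repelling random walks*, in which walkers that share a node choose their next nodes without replacement. Their principal result (their Theorem 3.1) concerns graph random features (Choromanski, 2023). It says that repulsion at the first timestep does not increase the variance of the kernel estimate between nodes $i$ and $j$, under five hypotheses:

- the graph is a tree or a two-dimensional grid;
- the normalised edge weights are equal;
- the nodes are at distance at least $2$;
- the number of walkers is at most the degree of each of the two nodes;
- the regulariser $\sigma$ tends to $0$.

Their proof sorts pairs of subwalks into five classes and assembles a closed form for the difference in variance. It then splits this into two groups of terms and expands each to leading order. One group is handled by counting shortest paths, which is where trees and grids enter.

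Our main contribution is a proof that needs none of these steps and none of the five hypotheses, beyond $i\neq j$. The estimator is a dot product of two *independent* random vectors, so repulsion can be switched on for one of them at a time. With the other held fixed, we only have to compare two draws without replacement against two draws with replacement.

**Related work:** To our knowledge, the original proof is the only one in the literature. Closest to our argument is Theorem 4.4 of the same paper, which treats certain sums over a single ensemble. Our single-ensemble step is essentially their proof of that theorem, and we give it in full. It rests on the classical negative correlation of draws without replacement (Cochran, 1977). Reid et al. (2024, App. A.3) remark that their Theorem 4.4 does not replace the long kernel proof, since controlling each coordinate of a feature says nothing about correlations between coordinates. What we add is that the same reasoning controls *every linear combination* of coordinates, and that after conditioning this is enough. Exchanging independent inputs one at a time is an old device, going back to Lindeberg (1922). Other couplings for graph random features act on the lengths of walks (Reid et al., 2023; 2025). Stratified and QMC transitions for ensembles of Markov chains are studied by L'Ecuyer et al. (2008) and Fakhereddine et al. (2016).

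**Sec. 2** defines the walks. **Sec. 3** states the kernel theorem and its extension to full repulsion, and **Sec. 4** treats PageRank. The complete proof of the kernel theorem consists of the three short steps in **App. A.1**, and relies on no cited result.

## 2 Repelling random walks

Let $\mathcal G(\mathcal N,\mathcal E)$ be a connected undirected graph with $N\geq2$ nodes and positive edge weights $a_{ij}$. Write $\mathcal N(i)$ for the set of neighbours of $i$, and put $d_i:=|\mathcal N(i)|$. Fix $p\in(0,1)$. At each timestep, a *simple random walk* terminates with probability $p$ and otherwise moves to a uniformly chosen neighbour. It almost surely produces a finite sequence $\omega=(v_0,\dots,v_n)$. An *ensemble* consists of $m$ walkers with a common starting node.

The following schemes are those of Reid et al. (2024).

**Definition 2.1** (Repelling random walks). In a *repelling timestep*, each active walker first terminates independently with probability $p$. The survivors at each node $v$ are grouped at random into *blocks* of size $d_v$, with at most one smaller block. The members of each block then draw their destinations uniformly from $\mathcal N(v)$ without replacement, independently of the other blocks. An ensemble is *(fully) repelling* if all its timesteps are of this kind.

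In an *independent timestep*, the destinations are drawn with replacement. We still form the blocks, although they have no effect. An *i.i.d.* ensemble uses only independent timesteps.

**Definition 2.2** (Transient repelling random walks). A *transient repelling* ensemble takes one repelling timestep, followed by independent timesteps.

We label the three schemes $\mathrm{rep}$, $\mathrm{iid}$ and $\mathrm{trans}$. In all of them, given the whole past, an active walker terminates with probability $p$ and otherwise moves to a uniform neighbour. Each walker is therefore marginally a simple random walk. As in the original work, ensembles started at different nodes are independent.

## 3 Application 1: estimating graph kernels

Put $\tilde d_i:=\sum_j a_{ij}$, $\mathbf W:=[a_{ij}/(\tilde d_i\tilde d_j)^{1/2}]$ and $\widetilde{\mathbf L}:=\mathbf I-\mathbf W$. For $\sigma>0$, the $2$-regularised Laplacian kernel is

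$$
\mathbf K:=(\mathbf I+\sigma^2\widetilde{\mathbf L})^{-2}=(1+\sigma^2)^{-2}(\mathbf I-\mathbf U)^{-2},\qquad \mathbf U=[u_{ij}]:=\frac{\sigma^2}{1+\sigma^2}\mathbf W .
$$

Graph random features (GRFs) estimate it by letting a walk $\omega=(v_0,\dots,v_n)$ deposit a *load* $\lambda_t$ at its $t$th node. With $\mathbf e_v$ the standard basis vectors, the total deposit is

$$
\psi(\omega):=\frac1{1+\sigma^2}\sum_{t=0}^n\lambda_t(\omega)\,\mathbf e_{v_t},\qquad 
\lambda_t(\omega):=\prod_{s=1}^t\frac{d_{v_{s-1}}u_{v_{s-1}v_s}}{1-p}. \tag{1}
$$

Given an ensemble $\omega^{(i)}_1,\dots,\omega^{(i)}_m$ out of each node $i$, the features and the estimator are

$$
\phi(i):=\frac1m\sum_{k=1}^m\psi(\omega_k^{(i)}),\qquad \widehat{\mathbf K}_{ij}:=\phi(i)^\top\phi(j). \tag{2}
$$

The load is the product of the weights along a prefix of the walk, divided by the probability of that prefix. Hence, for a walk out of $i$,

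$$
\mathbb E\,\psi(\omega)=\frac1{1+\sigma^2}\sum_{t\geq0}\mathbf U^t\mathbf e_i=(\mathbf I+\sigma^2\widetilde{\mathbf L})^{-1}\mathbf e_i. \tag{3}
$$

The series converges because $\mathbf W$ is similar to the stochastic matrix $[a_{ij}/\tilde d_i]$. In particular, the nonnegative vector $\psi(\omega)$ is integrable. For $i\neq j$, independence gives $\mathbb E\,\widehat{\mathbf K}_{ij}=\mathbf K_{ij}$ under every scheme. Variances below are allowed to equal $+\infty$.

**Theorem 3.1** (Transient repulsion for kernel estimation). *For any graph, any $\sigma>0$, any number of walkers and any nodes $i\neq j$,*

$$
\mathrm{Var}_{\mathrm{trans}}(\widehat{\mathbf K}_{ij})\leq\mathrm{Var}_{\mathrm{iid}}(\widehat{\mathbf K}_{ij}).
$$

This contains Theorem 3.1 of Reid et al. (2024). The full proof is in App. A.1.

**Proof sketch:** Freeze $\phi(j)$. Then $\widehat{\mathbf K}_{ij}$ is a sum, over the walkers out of $i$, of one fixed function of a walk. Repulsion preserves the law of each summand and makes any two summands nonpositively correlated. So making the ensemble at $i$ repel cannot increase the second moment. Now freeze $\phi(i)$ and do the same at $j$.

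The experiments of Reid et al. (2024) use full repulsion, and they pose the corresponding guarantee for general graphs, regularisers and ensemble sizes as an open problem. It follows by also switching on repulsion one *timestep* at a time, as we show in App. A.3.

**Theorem 3.2** (Full repulsion for kernel estimation). *In the setting of Theorem 3.1,*

$$
\mathrm{Var}_{\mathrm{rep}}(\widehat{\mathbf K}_{ij})\leq\mathrm{Var}_{\mathrm{trans}}(\widehat{\mathbf K}_{ij})\leq\mathrm{Var}_{\mathrm{iid}}(\widehat{\mathbf K}_{ij}).
$$

## 4 Application 2: estimating PageRank

The PageRank $\boldsymbol\pi_j$ of a node $j$ is the probability that a simple random walk with a uniformly random start terminates at $j$. Following Fogaras et al. (2005), it is estimated without bias by

$$
\widehat{\boldsymbol\pi}_j:=\frac1{Nm}\sum_{i\in\mathcal N}\sum_{k=1}^m\mathbb I\big(\omega_k^{(i)}\text{ ends at }j\big).
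$$

**Theorem 4.1** (Full repulsion for PageRank estimation). *For any graph, any number of walkers and any node $j$,*

$$
\mathrm{Var}_{\mathrm{rep}}(\widehat{\boldsymbol\pi}_j)\leq\mathrm{Var}_{\mathrm{trans}}(\widehat{\boldsymbol\pi}_j)\leq\mathrm{Var}_{\mathrm{iid}}(\widehat{\boldsymbol\pi}_j).
$$

The second inequality is Theorem 4.2 of Reid et al. (2024). The first comes from a property that PageRank shares with GRFs, which is a nonnegative relative of their notion of step-by-step linearity. If a walk $\eta$ starts at the last node of a walk $\alpha$, write $\alpha\eta$ for their concatenation.

**Definition 4.2** (Splitting functions). Let $y\geq0$ be a function on finite walks, with finite mean under the simple random walk from every node. We call $y$ *splitting* if there are functions $a,b\geq0$ such that, for every concatenation,

$$
y(\alpha\eta)=a(\alpha)+b(\alpha)\,y(\eta).
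$$

**Theorem 4.3** (Full repulsion for splitting functions). *Let $y$ be splitting, and let $Y:=\sum_{k=1}^m y(\omega_k)$ be its sum over an ensemble. Then*

$$
\mathbb E_{\mathrm{rep}}(Y^2)\leq\mathbb E_{\mathrm{trans}}(Y^2)\leq\mathbb E_{\mathrm{iid}}(Y^2).
$$

We prove this in App. A.2 and deduce Theorems 3.2 and 4.1 in App. A.3. It plays no part in the proof of Theorem 3.1.

## 5 Conclusion

We have reduced the kernel guarantee for repelling random walks to an inequality about two draws without replacement. Changing one ensemble at a time removes the restrictions on topology, weights, regulariser and ensemble size. Changing one timestep at a time extends the guarantee to the scheme used in practice. Like the original theorem, our results do not cover diagonal estimates $\phi(i)^\top\phi(i)$ built from a single ensemble, or graphlet concentrations.

## A Appendices

### A.1 Proof of Theorem 3.1 (transient repulsion for kernel estimation)

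The estimator has the same finite mean in both schemes, so it suffices to compare second moments.

**Two draws:** Let $h$ be a real function on a set of $d\geq2$ points. Cauchy–Schwarz gives $\sum h^2\geq(\sum h)^2/d$, so

$$
\frac1{d(d-1)}\sum_{x\neq x'}h(x)h(x')=\frac{(\sum h)^2-\sum h^2}{d(d-1)}\leq\Big(\frac1d\sum h\Big)^2. \tag{4}
$$

**One ensemble:** Let $y$ be any integrable function of a walk out of a node $r$. We claim that

$$
\mathbb E_{\mathrm{trans}}\Big[\Big(\sum_{k=1}^m y(\omega_k)\Big)^2\Big]\leq\mathbb E_{\mathrm{iid}}\Big[\Big(\sum_{k=1}^m y(\omega_k)\Big)^2\Big]. \tag{5}
$$

Expand the square. The terms $\mathbb E[y(\omega_k)^2]$ depend only on the marginals, so they agree. For a cross term $y(\omega_k)y(\omega_l)$, condition on the survivors and blocks of the first timestep, whose law is the same in both schemes.

- If $k$ and $l$ do not share a block, then $(\omega_k,\omega_l)$ has the same conditional law in both schemes.
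- If they do, let $h(x)$ be the mean of $y$ over walks whose first move is to $x\in\mathcal N(r)$. The two walks are independent given their first moves. The conditional mean of the cross term is therefore the left side of Eq. 4 under transient repulsion, and the right side for i.i.d. walkers.

All cross terms have finite means, and summing proves Eq. 5.

**Two ensembles:** Write $\mathbb E_{s,s'}$ for the expectation when the ensemble at $i$ uses scheme $s$ and the ensemble at $j$ uses scheme $s'$. The two ensembles are independent, so conditioning on $\phi(j)$ does not change the law of the walks out of $i$. Given $\phi(j)$, we have

$$
\widehat{\mathbf K}_{ij}=\sum_{k=1}^m y(\omega_k^{(i)}),\qquad y(\omega):=\tfrac1m\,\psi(\omega)^\top\phi(j), \tag{6}
$$

where $y$ is a fixed integrable function. Applying Eq. 5 and averaging over $\phi(j)$ gives the first inequality in

$$
\mathbb E_{\mathrm{trans},\mathrm{trans}}\big(\widehat{\mathbf K}_{ij}^2\big)\leq\mathbb E_{\mathrm{iid},\mathrm{trans}}\big(\widehat{\mathbf K}_{ij}^2\big)\leq\mathbb E_{\mathrm{iid},\mathrm{iid}}\big(\widehat{\mathbf K}_{ij}^2\big). \tag{7}
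$$

The second follows in the same way, with the roles of $i$ and $j$ exchanged. $\square$

The only property of $\psi$ used here is integrability. The proof therefore also covers weights of either sign whenever $[|u_{ij}|]$ has spectral radius below $1$, which holds for all small $\sigma$.

### A.2 Proof of Theorem 4.3 (full repulsion for splitting functions)

Let $\mathbb E_T$ refer to the ensemble whose first $T$ timesteps are repelling and whose later timesteps are independent. Thus $\mathbb E_0=\mathbb E_{\mathrm{iid}}$ and $\mathbb E_1=\mathbb E_{\mathrm{trans}}$.

**One more timestep:** We show that $\mathbb E_{T+1}(Y^2)\leq\mathbb E_T(Y^2)$ for every $T\geq0$. As before, only the cross terms $y(\omega_k)y(\omega_l)$ matter. Condition on the first $T$ timesteps and on the survivors and blocks of timestep $T+1$. These have the same law in both schemes. Unless $k$ and $l$ share a block at timestep $T+1$, the conditional law of $(\omega_k,\omega_l)$ is also the same.

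Suppose they share a block at a node $v$, which they reached along walks $\alpha_k$ and $\alpha_l$. Let $h(x)$ be the mean of $y$ over walks out of $v$ whose first move is to $x$. Given their destinations $x$ and $x'$, the two walkers continue independently in both schemes. By Def. 4.2, the cross term then has conditional mean

$$
\big(a(\alpha_k)+b(\alpha_k)h(x)\big)\big(a(\alpha_l)+b(\alpha_l)h(x')\big).
$$

Each of $x$ and $x'$ is uniform on $\mathcal N(v)$ in both schemes. So the only term whose average can change is $b(\alpha_k)b(\alpha_l)h(x)h(x')$. Since $b\geq0$, Eq. 4 shows that its average is no larger without replacement, as required.

**All timesteps:** Let $A_T$ be the event that every walker has terminated by the end of timestep $T$. The variable $Y^2\,\mathbb I(A_T)$ is determined by the first $T$ timesteps. Hence, for $T\geq1$,

$$
\mathbb E_{\mathrm{rep}}\big(Y^2\,\mathbb I(A_T)\big)=\mathbb E_T\big(Y^2\,\mathbb I(A_T)\big)\leq\mathbb E_T(Y^2)\leq\mathbb E_1(Y^2)\leq\mathbb E_0(Y^2).
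$$

The events $A_T$ increase to an event of probability $1$, so monotone convergence completes the proof. $\square$

### A.3 Proofs of Theorems 3.2 and 4.1 (full repulsion for kernel and PageRank estimation)

**Kernels:** If $\alpha=(v_0,\dots,v_t)$, then Eq. 1 gives

$$
\psi(\alpha\eta)=\frac1{1+\sigma^2}\sum_{s<t}\lambda_s(\alpha)\,\mathbf e_{v_s}+\lambda_t(\alpha)\,\psi(\eta).
$$

Since the edge weights are positive, the loads and the entries of $\phi(j)$ are nonnegative. For fixed $\phi(j)$, the function $y$ in Eq. 6 is therefore splitting, with $b(\alpha)=\lambda_t(\alpha)$ and with finite means by Eq. 3. Repeating the derivation of Eq. 7, with Theorem 4.3 in place of Eq. 5, gives

$$
\mathbb E_{\mathrm{rep},\mathrm{rep}}\big(\widehat{\mathbf K}_{ij}^2\big)\leq\mathbb E_{\mathrm{trans},\mathrm{rep}}\big(\widehat{\mathbf K}_{ij}^2\big)\leq\mathbb E_{\mathrm{trans},\mathrm{trans}}\big(\widehat{\mathbf K}_{ij}^2\big).
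$$

The means agree, so this is the first inequality of Theorem 3.2. The second is Theorem 3.1. $\square$

**PageRank:** The function $y(\omega):=\mathbb I(\omega\text{ ends at }j)$ is splitting, with $a=0$ and $b=1$. The sums $Y_i:=\sum_k y(\omega_k^{(i)})$ are independent, so

$$
\mathrm{Var}(\widehat{\boldsymbol\pi}_j)=\frac1{N^2m^2}\sum_{i\in\mathcal N}\mathrm{Var}(Y_i).
$$

Each $Y_i$ has the same mean in all three schemes, and Theorem 4.3 orders its second moments. This proves Theorem 4.1. $\square$
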